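# ADDITIVE QUERY BOUNDS FOR LINEAR PROGRAMMING WITH DISTRIBUTED SEPARATION ORACLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the distributed separation oracle model, $s$ servers hold convex sets in $\mathbb{R}^d$, and each query reaches one server. We show that linear programs with $L$-bit constraints can be solved exactly with $O(sd+d^3(L+\log d))$ expected queries. The previous bounds were $O(sd)+L\sqrt s\cdot\mathrm{poly}(d)$ in general and $O(s+L\log s)$ for constant $d$.

We also raise the lower bound from $\Omega(s+L)$ to $\Omega(sd+d^2L)$. The query complexity is therefore $\Theta(sd)$ in every dimension once $s\ge d^2(L+\log d)$, and it is $\Theta(s+L)$ for constant $d$. For arbitrary convex sets with no precision limit, the same framework gives additive bounds for feasibility and approximate optimization, with polynomial dependence on $d$.

## 1 INTRODUCTION

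The constraints of a convex program are often held by many parties. Each party may be able to check a proposed solution and explain a violation, even when its full constraint set is too large to send. Cutting-plane methods need only this kind of access (Grötschel et al., 1988), but a direct implementation consults every party at every step.

Anonymous (2026) formalized this setting as the *Distributed Separation Oracle (DSO)* model. Server $i$ holds a convex set $\mathcal C_i\subseteq\mathbb R^d$. A query $(x,i)$ either confirms that $x\in\mathcal C_i$ or yields a half-space that contains $\mathcal C_i$ and misses $x$. In the bit-limited version (BL-DSO), constraints and answers have $L$-bit coefficients. Appendix A gives the formal definitions.

That work combines the sampling method of Clarkson (1995) with cutting planes. In each of its query upper bounds, a growing function of $s$ multiplies the precision, while its lower bound is additive and does not involve $d$. This leaves a basic question: *can the cost of precision be made independent of the number of servers, and how many queries per server are needed in dimension $d$?*

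### 1.1 Our Contributions

We show that the two costs separate in every dimension, and that $\Theta(d)$ queries per server are necessary and sufficient in large networks.

**Exact optimization in the bit-limited model.** Our main result strengthens the upper bounds in Theorems 1.1 and 1.2 of Anonymous (2026), under the same assumptions.

**Theorem 1.1.** *Consider a BL-DSO instance with $\emptyset\ne\mathcal C=\bigcap_{i=1}^s\mathcal C_i\subseteq[-1,1]^d$ and a known $L$-bit linear objective $\phi$. A zero-error randomized algorithm finds an exact minimizer of $\phi$ over $\mathcal C$ with*
$$O\big(sd+\min\{s,d\}\cdot d^2(L+\log d)\big)$$
*queries in expectation. The hidden constant is absolute.*

**Lower bounds.** The leading term is optimal, even for feasibility with $L=1$.

**Theorem 1.2.** *Let $s,d,L\ge1$. Suppose a randomized algorithm finds a point of $\mathcal C$ with probability at least $2/3$ on every instance as in Theorem 1.1. Then on some instance it makes $\Omega(sd+d^2L)$ queries in expectation.*

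**Corollary 1.3.** *The randomized query complexity of exact linear programming in the BL-DSO model is $\Theta(sd)$ whenever $s\ge d^2(L+\log d)$. For constant $d$, it is $\Theta(s+L)$ for all $s$ and $L$.*

**General convex sets.** Without a precision limit, Anonymous (2026, Theorem 1.3) solves feasibility in constant dimension and leaves approximate optimization open. We handle both problems in every dimension.

**Theorem 1.4.** *Let $P_0\subseteq\mathbb R^d$ be a known convex body, and let $\mathcal C_1,\dots,\mathcal C_s$ be closed convex sets. Suppose $\mathcal C=P_0\cap\bigcap_i\mathcal C_i$ satisfies $\mathrm{Vol}(\mathcal C)\ge\varepsilon\,\mathrm{Vol}(P_0)$ for a given $\varepsilon\in(0,1)$. There are zero-error algorithms for the following tasks.*

1. *Find a point of $\mathcal C$ with $O(sd\log(2d)+d\log(1/\varepsilon))$ expected queries.*
2. *Given $\eta\in(0,1)$ and a linear $\phi$ that varies by at most $1$ on $P_0$, find $x\in\mathcal C$ with $\phi(x)\le\min_{\mathcal C}\phi+\eta$, using $O(sd\log(2d)+d\log(1/\varepsilon)+d^2\log(2d/\eta))$ expected queries.*

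Table 1: Query complexity. In the last row, $\alpha>0$ is any constant.

| Problem | Anonymous (2026) | This work |
|---|---|---|
| Exact LP, any $d$ | $O(sd)+L\sqrt s\cdot\mathrm{poly}(d)$ | $O(sd+d^3(L+\log d))$ |
| Exact LP, constant $d$ | $O(s+L\log s)$ | $\Theta(s+L)$ |
| BL-DSO lower bound | $\Omega(s+L)$ | $\Omega(sd+d^2L)$ |
| General feasibility | $O_{d,\alpha}(s+s^\alpha\log s\log\frac1\varepsilon)$ | $O(sd\log(2d)+d\log\frac1\varepsilon)$ |

### 1.2 Technical Overview

Clarkson-type algorithms solve many sampled subproblems and pay for full precision in each. We instead let a single cutting-plane process learn which servers matter as it runs. There are three ingredients.

**Finding violations via bandits.** By Helly's theorem, some $d$ servers together reject every point whose objective value is below the optimum. Treat the servers as bandit arms and rejections as rewards. As long as we query such points, a bandit algorithm finds one violation per $O(d)$ queries, after a one-time cost of $O(sd)$.

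**Locating the optimal value via reversible annealing.** The main difficulty is that the optimal value is unknown. Confirming a feasible point takes $s$ queries, so we cannot afford to confirm each step of a binary search.

We therefore query the centroid of the density proportional to $e^{-\beta\phi}$ on the current region. We double $\beta$ when violations are scarce and halve it when they are frequent. If $\beta$ is too large, the centroid lies below the optimum, and the bandit soon forces a retreat. Otherwise, both outcomes make progress on one potential.

**Exact solutions via rounding.** The feasible region may have zero volume. We relax all cuts slightly and round each centroid before querying it. The rounding ensures that any $L$-bit answer still cuts off the centroid after it is relaxed. A random perturbation of the objective makes the optimum unique. Together these steps avoid recursion on the dimension.

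## 2 A UNIFIED FRAMEWORK FOR DISTRIBUTED CUTTING PLANES

All our upper bounds rest on two lemmas, proved in Appendix D.

The first concerns the following game. In round $t$, a hidden set $S_t\subseteq[s]$ is chosen, possibly at random and depending on the past. We then draw a server $i_t$ with fresh randomness and learn whether $i_t\in S_t$. If so, the round is a *hit*. In our applications, $S_t$ is the set of servers that would reject the current point. We play the game with a clipped variant of the Poly INF strategy of Audibert & Bubeck (2010).

**Algorithm 1** SelectServer

> Initialize $u_i\leftarrow s$ for all $i$. In each round, draw $i$ with probability $p_i=s/u_i^2$. After a hit at $i$:
> 1. Set $u_i\leftarrow u_i-1/(4p_i)$.
> 2. Set $u_j\leftarrow\min\{u_j+\theta,2s\}$ for all $j$, where $\theta>0$ restores $\sum_j s/u_j^2=1$.

**Lemma 2.1.** *Run Algorithm 1 for a bounded random number $T$ of rounds, where the event $t\le T$ is determined before $i_t$ is drawn. Let $N$ be the number of hits. For every fixed $B\subseteq[s]$,*
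$$\mathbb E\,\#\{t\le T:S_t\cap B\ne\emptyset\}\le|B|\,(3\,\mathbb EN+10s).$$

In particular, the light bulb game of Anonymous (2026, Problem 3.1), with $k$ hidden bulbs and $N$ rounds, takes $O(k(s+N))$ expected queries.

The second lemma estimates the optimal value without ever confirming a feasible point. We state it abstractly so that it covers both oracle models.

**Definition 2.2.** A *threshold instance* has a known convex body $P_0\subseteq\mathbb R^d$ and a known linear $f$ that varies by at most $1$ on $P_0$. It also has known parameters: an integer $k\ge1$ and reals $\Lambda\ge0$ and $\delta\in(0,1)$.

Each server rejects a fixed subset of $P_0$. A *test* of $z$ at server $i$ reports whether $i$ rejects $z$. If it does, the test returns a closed half-space missing $z$. We require that there exist $\tau\in\mathbb R$, $B\subseteq[s]$ and a convex body $K\subseteq P_0$, all unknown, such that:

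- **(H1)** $|B|\le k$, and every $z\in P_0$ with $f(z)<\tau$ is rejected by some server in $B$.
- **(H2)** $\mathrm{Vol}(K)\ge e^{-\Lambda}\mathrm{Vol}(P_0)$, $f\le\tau+\delta$ on $K$, and every half-space a test can return contains $K$.

Write $z(P,\beta)$ for the centroid of the density proportional to $e^{-\beta f}$ on $P$. Set
$$J=\lceil\log_2(d/\delta)\rceil,\qquad\Gamma=J+3+\Lambda/d,\qquad n=\lceil8(6\Gamma+1+s/d)\rceil.$$

**Algorithm 2** ReversibleAnnealing

> Set $P\leftarrow P_0$ and $j\leftarrow0$. Start one copy of SelectServer, shared by all phases. Run $n$ phases, each as follows:
> 1. Repeatedly test $z(P,2^j)$ at the selected server. Whenever a half-space $H$ is returned, set $P\leftarrow P\cap H$. Stop after $7d$ rejections or $84kd$ tests, whichever comes first.
> 2. If there were $7d$ rejections, *retreat*: $j\leftarrow\max\{j-1,0\}$. Otherwise *advance*: $j\leftarrow\min\{j+1,J\}$.
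>
> Output $v=\min_Pf$.

**Lemma 2.3.** *On a threshold instance, Algorithm 2 makes $O(k(s+\Lambda+d\log(2d/\delta)))$ tests. Its output always satisfies $v\le\min_Kf$, and satisfies $v\ge\tau-\delta$ with probability at least $7/8$.*

## 3 DISTRIBUTED SEPARATION ORACLE MODEL

### 3.1 General DSO: Feasibility via Perturbed Centroids

A theorem of Naszódi (2016) gives $2d$ servers that determine the volume of $\mathcal C$ up to a factor $(2d)^{O(d)}$. While the localization region is much larger than their intersection, a slightly perturbed centroid is likely to be rejected by one of them. After that, $O(d\log(2d))$ further cuts suffice.

**Algorithm 3** FindFeasible

> Set $W\leftarrow P_0$ and start SelectServer. Repeat the following *block*, intersecting $W$ with every returned half-space:
> 1. For $s$ rounds, let $z$ be the centroid of $W$, draw $w$ uniformly from $W$, and query $y=z+(w-z)/(2d)$ at the selected server.
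> 2. Let $z$ be the centroid of $W$. Query this point at all servers, and output it if all accept.

To optimize, we first run Algorithm 2 and then apply Algorithm 3 to a sublevel set of the objective. Appendix E proves Theorem 1.4.

### 3.2 Bit-Limited DSO: Exact Optimization via Rounding and Isolation

Let $Q=[-1,1]^d$, $M=2^L$ and $D=d!\,M^d$. Let $\mathcal H$ be the set of inequalities $\langle a,x\rangle\le b$ with $a\ne0$ and all coefficients in $\mathbb Z\cap[-M,M]$. After scaling, all constraints and answers lie in $\mathcal H$, and $\phi=\langle c,\cdot\rangle$ with $c\in(\mathbb Z\cap[-M,M])^d$. Let $\Delta$ be the set of points of $Q$ at which $d$ inequalities of $\mathcal H$ with linearly independent normals are tight.

**Lemma 3.1 (Rounding).** *Let $f$ be linear with coefficients in $[-1,1]$, and let $0<\xi<1/((d+1)D)$. For each $z\in[-1-\xi,1+\xi]^d$, one can choose $y(z)\in\Delta$, without queries, so that:*

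1. *$f(y(z))\le f(z)+dD\xi$.*
2. *If $y(z)$ violates an inequality $\langle a,x\rangle\le b$ of $\mathcal H$, then $\langle a,z\rangle>b+\xi$.*

**Lemma 3.2 (Isolation).** *Let $R=24dD^2$, draw $r$ uniformly from $\{1,\dots,R\}^d$, and set $w=3dRD^2c+r$. Every minimizer of $\langle w,\cdot\rangle$ over $\mathcal C$ also minimizes $\phi$. With probability at least $7/8$, the minimizer of $\langle w,\cdot\rangle$ is unique.*

With $w$ as in Lemma 3.2, define
$$Z=4d(3dRD^2M+R),\quad f=\frac{\langle w,\cdot\rangle}{Z},\quad\delta=\frac1{3ZD^2},\quad\xi=\frac{\delta}{2dD},\quad\rho=\frac{\xi}{dM},$$
$$P_0=[-1-\xi,1+\xi]^d,\qquad\Lambda=d\ln(2/\rho),\qquad k=\min\{s,2d\}.$$
A *rounded test* of $z\in P_0$ at server $i$ makes the single query $(y(z),i)$. If the server answers with $\langle a,x\rangle\le b$, the test rejects $z$ and returns $\{x:\langle a,x\rangle\le b+\xi\}$. By Lemma 3.1, this half-space misses $z$.

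**Algorithm 4** ExactLP

> Repeat the following *trial* with fresh randomness until a point is output:
> 1. Draw $w$. Run Algorithm 2 with rounded tests to obtain $v$.
> 2. Set $W\leftarrow P_0\cap\{f\le v+2\delta\}$ and restart SelectServer. For $T=\lceil8k(9\Lambda+10s)\rceil$ rounds, apply a rounded test to the centroid of $W$ at the selected server, and intersect $W$ with any returned half-space. Abandon the trial if $W$ loses its interior.
> 3. Let $z$ be the centroid of $W$. Query $y(z)$ at all servers, and output it if all accept.

Appendix F shows that each trial succeeds with probability at least $5/8$, and proves Theorem 1.1.

## 4 LOWER BOUNDS

Theorem 1.2 follows from two propositions, proved in Appendix G. Each applies to any algorithm as in that theorem and bounds its worst-case expected number of queries. In both constructions, $\mathcal C$ is a single point and each oracle is a fixed function of the query.

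**Proposition 4.1.** *For $s\ge32$ and all $d,L\ge1$, the algorithm needs $\Omega(sd)$ queries.*

We hide a chain of $\Theta(d)$ constraints on random servers. The $j$th constraint fixes the $j$th bit of a secret, and only points that already encode the earlier bits can violate it. Each bit then costs a separate search through the network.

**Proposition 4.2.** *For all $s,d,L\ge1$, the algorithm needs $\Omega(d^2L)$ queries.*

Here half of the coordinates store powers of $2^{-L}$. This lets an $L$-bit inequality compare any remaining coordinate with a number of $\Theta(dL)$ bits.

When $s<32$ we have $sd=O(d^2L)$, so the two propositions cover all parameters.

## A THE MODELS

We use the models of Anonymous (2026).

**DSO model.** Server $i$ holds a closed convex set $\mathcal C_i\subseteq\mathbb R^d$. On a query $(x,i)$, it *accepts* if $x\in\mathcal C_i$. Otherwise it *rejects* and returns a closed half-space $H\supseteq\mathcal C_i$ with $x\notin H$. Our upper bounds allow $H$ to depend adversarially on the entire past. Only queries are counted, and local computation is free.

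**BL-DSO model.** An inequality or objective is *$L$-bit* if its coefficients lie in $2^{-L}\mathbb Z\cap[-1,1]$. Each $\mathcal C_i$ is an intersection of $L$-bit half-spaces, and each returned half-space is $L$-bit. Returned half-spaces need not define facets of $\mathcal C_i$.

## B ADDITIONAL RELATED WORK

Gao et al. (1993) showed that finding the maximum of $s$ numbers of $L$ bits takes $\Theta(s+L)$ unary tests. This is essentially the case $d=1$ of Corollary 1.3. Exact optimization with a single oracle is studied by Grötschel et al. (1988), Jiang (2022) and Dadush et al. (2022). Simulating such methods directly costs $s$ queries per call. Dong et al. (2022) count calls to individual components, but for $s$ components that depend on all coordinates, their bound multiplies $sd$ by the number of bits of accuracy. Vempala et al. (2020) and Ghadiri et al. (2024) measure communicated bits rather than queries.

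Several of our tools have earlier sources.

- Shalev-Shwartz & Wexler (2016) pair a bandit over examples with a mistake-bounded learner. They obtain an additive bound with an $s\log s$ term, for an output that is an ensemble of predictors. Lemma 2.1 applies this pairing with the logarithm-free method of Audibert & Bubeck (2010), and we do not claim it as a new bandit result.
- The densities $e^{-\beta f}$ come from Kalai & Vempala (2006). Undoing unverified decisions by backtracking follows Feige et al. (1994).
- Lemma 3.1 is in the spirit of the rounding of Frank & Tardos (1987). Lemma 3.2 adapts the isolation argument of Klivans & Spielman (2001).
- Anonymous (2026) already combines random query points with a small volume-approximating subfamily for feasibility.
- Proposition 4.1 draws on chain constructions for finite sums (Woodworth & Srebro, 2016) and on the LeadingOnes problem (Droste et al., 2006). Proposition 4.2 adapts the digit-packing idea behind lower bounds for learning threshold gates (Maass & Turán, 1994).

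## C PRELIMINARIES

A *convex body* is a compact convex set with non-empty interior.

**Lemma C.1** (Grünbaum's inequality for log-concave densities; Lovász & Vempala, 2007)**.** *Under a log-concave probability density on $\mathbb R^d$, every closed half-space containing the centroid has mass at least $1/e$.*

Thus a closed half-space that misses the centroid has mass at most $1-1/e<e^{-0.45}$.

**Lemma C.2** (Kalai & Vempala, 2006)**.** *For a convex body $P$, a linear $f$ and $\beta>0$, we have $\min_Pf\le f(z(P,\beta))\le\min_Pf+d/\beta$.*

*Proof.* The lower bound holds because $z(P,\beta)\in P$. For the upper bound, translate so that $0\in P$ is a minimizer. Then $\beta^d\int_Pe^{-\beta f}=\int_{\beta P}e^{-f}$ is non-decreasing in $\beta$. Its logarithmic derivative is $d/\beta-f(z(P,\beta))$. □

**Lemma C.3.** *Suppose $\bigcap_i\mathcal C_i$ is non-empty and disjoint from a convex set $U$. Then there is a set $B$ of at most $d$ servers with $U\cap\bigcap_{b\in B}\mathcal C_b=\emptyset$.*

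*Proof.* By Helly's theorem, at most $d+1$ of the sets $U,\mathcal C_1,\dots,\mathcal C_s$ already have empty intersection. One of them must be $U$. □

**Theorem C.4** (Naszódi, 2016)**.** *There is an absolute constant $c_0\ge1$ with the following property. If a family $\mathcal F$ of convex sets in $\mathbb R^d$ has $\mathrm{Vol}(\bigcap\mathcal F)>0$, then some subfamily $\mathcal G$ of at most $2d$ sets has $\mathrm{Vol}(\bigcap\mathcal G)\le(c_0d)^{2d}\,\mathrm{Vol}(\bigcap\mathcal F)$.*

## D MISSING PROOFS FROM SECTION 2

### D.1 Server Selection

*Proof of Lemma 2.1.* We maintain $0<u_i\le2s$ for all $i$. Step 1 subtracts $u_i^2/(4s)\le u_i/2$, so the new value $u_i'$ is at least $u_i/2$. After this step, $\sum_js/u_j^2>1$. As $\theta$ grows in Step 2, this sum decreases continuously to $1/4$, so the required $\theta$ exists.

Consider the potential $\Phi=\sum_js/u_j$, which is positive and starts at $s$. Step 1 increases it by
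$$\frac{s(u_i-u_i')}{u_iu_i'}=\frac{u_i}{4u_i'}\le\frac12.$$

View Step 2 as raising the coordinates continuously at unit speed. Throughout this process $\sum_js/u_j^2\ge1$, and the coordinates capped at $2s$ contribute at most $1/4$ to this sum. The rate at which $\Phi$ decreases is the sum of $s/u_j^2$ over the uncapped coordinates, so it is at least $3/4$. Hence the total $\Theta$ of all shifts $\theta$ satisfies $\Theta\le\frac43(s+N/2)$.

Fix a server $b$, let $p_{t,b}$ be its probability in round $t$, and set
$$G_b=\sum_{t\le T}\frac{\mathbf 1[i_t=b,\ b\in S_t]}{p_{t,b}}.$$
At the end of the run, $0<u_b\le s-G_b/4+\Theta$. Therefore $G_b\le4s+4\Theta\le10s+3N$.

The event $t\le T$, the set $S_t$ and the value $p_{t,b}$ are all determined before $i_t$ is drawn. So $\mathbb EG_b=\mathbb E\,\#\{t\le T:b\in S_t\}$. Summing over $b\in B$ proves the lemma. □

### D.2 Reversible Annealing

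*Proof of Lemma 2.3.* There are at most $84kdn=O(k(s+\Lambda+dJ))$ tests. By (H2), $K\subseteq P$ at all times. Hence $P$ is a convex body and $v\le\min_Kf$.

Let $g(P)=\tau-\min_Pf$, which never increases. Let $n'$ be the number of phases at whose end $g(P)>\delta$. These phases form an initial segment, and $v<\tau-\delta$ holds exactly when $n'=n$. By Markov's inequality, it suffices to prove $\mathbb En'\le n/8$.

**The critical level.** When $g(P)>\delta$, let $h(P)$ be the least integer $h\ge0$ with $2^hg(P)>d$. Then $h(P)\le J$, and $h(P)$ never decreases. If $j\ge h(P)$, Lemma C.2 gives
$$f(z(P,2^j))\le\tau-g(P)+d2^{-j}<\tau.\tag{1}$$
By (H1), some server of $B$ rejects this point.

**The potential.** Define
$$\Psi(P,j)=\ln\left(\frac1{\mathrm{Vol}(P_0)}\int_Pe^{-2^j(f(x)-\tau)}\,dx\right).$$
By (H2), no point of $K$ is rejected, so (H1) gives $f\ge\tau$ on $K$. Thus $f\ge\tau-1$ on $P_0$. Using also $K\subseteq P$ and $2^J\delta\le2d$, we obtain
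$$\Psi(P_0,0)\le1,\qquad\Psi(P,j)\ge-\Lambda-2d\quad(0\le j\le J).\tag{2}$$

The derivative of $\ln\int_Pe^{-\beta(f-\tau)}$ in $\beta$ is $\tau-f(z(P,\beta))$. By Lemma C.2, it lies in $[g(P)-d/\beta,\ g(P)]$. For $1\le j\le h(P)$, we have $0<2^{j-1}g(P)\le d$. Integrating over $\beta\in[2^{j-1},2^j]$ gives
$$|\Psi(P,j)-\Psi(P,j-1)|\le d\qquad(1\le j\le h(P)).\tag{3}$$

**Four types of phases.** Assume $n'\ge1$, since inequality (5) below is otherwise trivial. For $t\le n'$, let $P_t,j_t,h_t$ be the values at the start of phase $t$, and let $P_{t+1},j_{t+1},h_{t+1}$ be the values at its end. Put $m_t=\min\{j_t,h_t\}$ and $e_t=j_t-m_t$. Then $m_1=e_1=0$, $m_t\le J$ and $e_t\ge0$.

Classify the first $n'$ phases as follows. The last two columns use only $h_t\le h_{t+1}\le J$.

| Type | Condition | Change in $m$ | Change in $e$ |
|---|---|---|---|
| 1 | retreat, $j_t\le h_t$ | $-1$ or $0$ | $0$ |
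| 2 | retreat, $j_t>h_t$ | $\ge0$ | $\le-1$ |
| 3 | advance, $j_t<h_{t+1}$ | $\ge1$ | $\le0$ |
| 4 | advance, $j_t\ge h_{t+1}$ | $\ge0$ | $\le1$ |

Let $n_i$ count the phases of type $i$. The total decrease of $m$ is at most $n_1$, so its total increase is at most $J+n_1$. Together with $e\ge0$, this gives
$$n_2\le n_4,\qquad n_3\le J+n_1,\qquad\sum_{t\le n'}|m_{t+1}-m_t|\le J+2n_1.\tag{4}$$

**Bounding type 1.** We follow $\Psi(P_t,m_t)$, changing the body first and the level second. Replacing $P_t$ by $P_{t+1}$ never increases it. In a phase of type 1 we have $m_t=j_t$, so each of the $7d$ cuts misses the centroid at level $m_t$. By Lemma C.1, the replacement then lowers $\Psi$ by at least $7d\cdot0.45\ge3d$.

Both $m_t$ and $m_{t+1}$ are at most $h_{t+1}$. By (3), changing the level therefore adds at most $d|m_{t+1}-m_t|$. Summing over phases and using (2) and (4),
$$-\Lambda-2d\le1-3dn_1+d(J+2n_1).$$
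Hence $n_1\le\Gamma$, and (4) yields
$$n'\le2n_1+J+2n_4\le3\Gamma+2n_4.\tag{5}$$

**Bounding type 4.** A phase of type 4 has exactly $84kd$ tests, and (1) applies to each of them. Apply Lemma 2.1 to all tests through the end of phase $\min\{n'+1,n\}$. Whether a test is included depends only on earlier phases. The included tests contain at most $7d(n'+1)$ hits. Therefore
$$84kd\,\mathbb En_4\le k\big(21d(\mathbb En'+1)+10s\big).$$
Substituting into (5) gives $\mathbb En'\le3\Gamma+\frac12(\mathbb En'+1)+\frac s{2d}$. Thus $\mathbb En'\le6\Gamma+1+s/d\le n/8$. □

## E GENERAL SEPARATION ORACLES

*Proof of Theorem 1.4, part 1.* Algorithm 3 maintains $\mathcal C\subseteq W\subseteq P_0$ and outputs only feasible points.

In Step 1, the point $y$ is the centroid of $(1-\frac1{2d})W+\frac1{2d}w$. This body lies in $W$ and has at least half its volume. By Lemma C.1, a rejection of $y$ removes at least a $1/(2e)>1/6$ fraction of $W$. The whole run therefore has at most $6\ln(1/\varepsilon)$ hits.

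Apply Theorem C.4 to $\{P_0,\mathcal C_1,\dots,\mathcal C_s\}$. It gives a set $B$ of at most $2d$ servers such that $K_B=P_0\cap\bigcap_{b\in B}\mathcal C_b$ has volume at most $(c_0d)^{2d}\mathrm{Vol}(\mathcal C)$. Let $A=2(2d)^d(c_0d)^{2d}$. Call a round of Step 1 *early* if it starts with $\mathrm{Vol}(W)\ge A\,\mathrm{Vol}(\mathcal C)$.

In an early round, $y$ is uniform on a subset of $P_0$ of volume $(2d)^{-d}\mathrm{Vol}(W)\ge2\,\mathrm{Vol}(K_B)$. So with conditional probability at least $1/2$, some server of $B$ would reject $y$.

The early rounds form an initial segment, of length $T$ say. For every $t$, Lemma 2.1 gives
$$\tfrac12\,\mathbb E\min\{T,t\}\le2d\,(18\ln(1/\varepsilon)+10s).$$
Letting $t\to\infty$ shows that $\mathbb ET=O(sd+d\log(1/\varepsilon))$.

At most $T/s+1$ blocks contain an early round. In each later block, Step 2 either ends the run or multiplies $\mathrm{Vol}(W)$ by at most $e^{-0.45}$. There are thus $O(\ln A)=O(d\log(2d))$ later blocks. Each block costs $2s$ queries, which gives the bound. □

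*Proof of Theorem 1.4, part 2.* Let $x_*$ minimize $\phi$ over $\mathcal C$. Take
$$f=\phi,\quad\delta=\eta/2,\quad\tau=\phi(x_*),\quad k=d,\quad K=(1-\delta)x_*+\delta\mathcal C,\quad\Lambda=\ln\tfrac1\varepsilon+d\ln\tfrac1\delta.$$
With ordinary queries as tests, this is a threshold instance. Condition (H1) is Lemma C.3 for $U=P_0\cap\{\phi<\tau\}$. Condition (H2) holds because $K\subseteq\mathcal C$, $\mathrm{Vol}(K)=\delta^d\mathrm{Vol}(\mathcal C)$, and $\phi$ varies by at most $1$ on $\mathcal C$.

Algorithm 2 returns $v$ with $\min_{P_0}\phi\le v\le\tau$. So $P_0'=P_0\cap\{\phi\le v+\eta\}$ is a convex body, and each of its feasible points is a valid output. With probability at least $7/8$, we have $v\ge\tau-\delta$ and hence $K\subseteq P_0'$. In that case, part 1 finds a feasible point of $P_0'$ in $O(sd\log(2d)+d\Lambda)$ expected queries.

Run Algorithm 3 on $P_0'$ with twice this budget, and restart from Algorithm 2 if it does not produce a point. Each trial succeeds with probability at least $7/16$. It costs $O(sd\log(2d)+d\Lambda+d^2\log(2d/\eta))$ queries, which is the claimed bound. □

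## F THE BIT-LIMITED MODEL

### F.1 Arithmetic Lemmas

A square matrix of order at most $d$ with entries in $[-M,M]$ has determinant at most $D$ in absolute value. By Cramer's rule, each point of $\Delta$ has the form $p/q$ with $p\in\mathbb Z^d$ and an integer $1\le q\le D$. This has two consequences.

- **(V1)** Each coordinate takes at most $3D^2$ values on $\Delta$.
- **(V2)** Distinct values on $\Delta$ of a linear functional with integer coefficients differ by at least $1/D^2$.

All vertices of the polytope $\mathcal C$ belong to $\Delta$.

*Proof of Lemma 3.1.* List all inequalities $\langle a_l,x\rangle\le b_l$ of $\mathcal H$ for which $\langle a_l,z\rangle\le b_l+\xi$. Let $Y$ be their common solution set. The list includes the inequalities defining $Q$, so $Y\subseteq Q$.

Suppose $Y$ is empty. By Farkas' lemma, the pointed cone $\{\lambda\ge0:\sum_l\lambda_la_l=0\}$ contains a vector with $\sum_l\lambda_lb_l<0$. Hence one of its extreme rays does too. The support of an extreme ray indexes a minimal linearly dependent family of normals, so it has size at most $d+1$. By Cramer's rule, we may scale $\lambda$ to have integer entries of size at most $D$. Then $\sum_l\lambda_lb_l\le-1$, and
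$$0=\sum_l\lambda_l\langle a_l,z\rangle\le-1+(d+1)D\xi<0,$$
a contradiction.

Let $y(z)$ be the lexicographically first vertex of $Y$ that minimizes $f$. Then $y(z)\in\Delta$, and property 2 follows from the definition of $Y$.

By linear programming duality and Carathéodory's theorem, $-\nabla f=\sum_l\lambda_la_l$ for some $\lambda\ge0$ supported on linearly independent normals of inequalities tight at $y(z)$. There are at most $d$ of these. Cramer's rule, applied to a nonsingular square subsystem, gives $\lambda_l\le D$. Hence
$$f(y(z))-f(z)=\sum_l\lambda_l(\langle a_l,z\rangle-b_l)\le dD\xi.\qquad\square$$

*Proof of Lemma 3.2.* Let $x,x'$ be vertices of $\mathcal C$ with $\phi(x)<\phi(x')$. By (V2), $\langle w,x'-x\rangle\ge3dR-2dR>0$. So every vertex that minimizes $\langle w,\cdot\rangle$ minimizes $\phi$. The same holds for convex combinations of such vertices.

Fix a coordinate $i$ and all entries of $r$ except $r_i$. As a function of a real variable $r_i$, the value $\min_{\mathcal C}\langle w,\cdot\rangle$ is concave and piecewise linear. Its slopes are $i$th coordinates of vertices, so by (V1) it has fewer than $3D^2$ breakpoints. If two optimal vertices differ in coordinate $i$, then $r_i$ is a breakpoint. A union bound over $i$ shows that uniqueness fails with probability at most $3dD^2/R=1/8$. □

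### F.2 Analysis of ExactLP

*Proof of Theorem 1.1.* Consider one trial and condition on $w$. Let $x_*$ be a vertex that minimizes $f$ over $\mathcal C$, and write $f_*=f(x_*)$.

The choice of $Z$ gives $\|\nabla f\|_1\le1/4$, so $f$ varies by at most $1$ on $P_0$. Also $(d+1)D\xi\le\delta<1$, so Lemma 3.1 applies and gives
$$f(y(z))\le f(z)+\delta/2\qquad(z\in P_0).\tag{6}$$
By (V2), distinct values of $f$ on $\Delta$ differ by at least $3\delta$.

**Step 1 is a threshold instance.** Put $\tau=f_*-\delta/2$ and $K=x_*+[-\rho,\rho]^d$. If $f(z)<\tau$, then $f(y(z))<f_*$ by (6). Lemma C.3 with $U=\{f<f_*\}$ now gives (H1).

For (H2), note that $K\subseteq P_0$ and $\mathrm{Vol}(K)\ge(\rho/2)^d\mathrm{Vol}(P_0)=e^{-\Lambda}\mathrm{Vol}(P_0)$. On $K$ we have $f\le f_*+\rho/4\le\tau+\delta$. Every oracle answer $\langle a,x\rangle\le b$ holds at $x_*$. So $\langle a,x\rangle\le b+dM\rho=b+\xi$ on $K$.

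By Lemma 2.3, we always have $v\le f_*$. With probability at least $7/8$, we also have $v\ge f_*-3\delta/2$.

**Every output is optimal.** For $z\in W$, inequality (6) gives $f(y(z))\le v+5\delta/2<f_*+3\delta$. Since $y(z)$ and $x_*$ both lie in $\Delta$,
$$f(y(z))\le f_*\qquad(z\in W).\tag{7}$$
An output is feasible by Step 3, so it minimizes $f$. By Lemma 3.2, it minimizes $\phi$.

**A trial is likely to succeed.** Suppose $x_*$ is the unique minimizer of $f$, and condition on an outcome of Step 1 with $v\ge f_*-3\delta/2$. Then $K\subseteq W$ throughout Step 2, so the trial is not abandoned. By Lemma C.1, Step 2 has at most $3\Lambda$ hits.

Let $U^+$ and $U^-$ consist of the points $x\ne x_*$ with $f(x)\le f_*$ for which the first nonzero coordinate of $x-x_*$ is positive or negative, respectively. Both sets are convex and disjoint from $\mathcal C$. Applying Lemma C.3 to each gives a set $B'$ of at most $k$ servers that together reject all of $U^+\cup U^-$. By (7), in every round of Step 2, either $y(z)=x_*$ or some server of $B'$ would reject $y(z)$.

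If $y(z)=x_*$ in some round, then $W$ never changes again, and Step 3 outputs $x_*$. Otherwise $S_t\cap B'\ne\emptyset$ in all $T$ rounds. By Lemma 2.1 and Markov's inequality, the latter event has probability at most $k(9\Lambda+10s)/T\le1/8$. Adding the three failure probabilities, each trial succeeds with probability at least $5/8$.

**Query count.** We have $D\ge\max\{2,d,M\}$ and $\log D=O(d(L+\log d))$. Thus $\log(2d/\delta)$ and $\log(2/\rho)$ are both $O(d(L+\log d))$, and $\Lambda=O(d^2(L+\log d))$. Each trial therefore makes $O(k(s+d^2(L+\log d)))$ queries. Since $k=\min\{s,2d\}$, the theorem follows. □

## G PROOFS OF THE LOWER BOUNDS

Both proofs use a random instance and a public polytope $X\subseteq Q$ that contains every $\mathcal C_i$. A query outside $X$ receives the first violated inequality from a fixed list defining $X$. Unused coordinates are fixed to zero. It suffices to bound the expected number of queries over both the instance and the algorithm's coins.

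### G.1 A Hidden Chain of Constraints

*Proof of Proposition 4.1.* For $d\ge2$, let $m=\lfloor d/2\rfloor$ and
$$X=\{x:\ x_{j,0},x_{j,1}\ge0,\ \ x_{j,0}+x_{j,1}=1\ \text{ for all }j\in[m]\}.$$
For $d=1$, take $m=1$ and read $x_{1,0}$ as an abbreviation for $1-x_{1,1}$.

Draw $\sigma\in\{0,1\}^m$ and $\pi\in[s]^m$ uniformly and independently. In addition to $X$, give server $\pi_j$ the inequality
$$I_j:\qquad x_{j,1-\sigma_j}\le2\sum_{i<j}x_{i,1-\sigma_i}.$$
These inequalities belong to $\mathcal H$ already for $L=1$. On a query in $X$, a server returns its violated inequality of least index, or accepts if there is none. By induction on $j$, the only feasible point has $x_{j,\sigma_j}=1$ for every $j$.

For $x\in X$, define the string $\omega(x)$ by $\omega_j(x)=\mathbf 1[x_{j,1}>1/2]$. If $x$ violates $I_j$, then $\sum_{i<j}x_{i,1-\sigma_i}<1/2$. Therefore
$$x\in X\text{ violates }I_j\quad\Longrightarrow\quad\omega_i(x)=\sigma_i\text{ for all }i<j.\tag{8}$$
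Let $N_j$ count the queries at points $x\in X$ for which $\omega(x)$ first differs from $\sigma$ in position $j$. No query is counted for two values of $j$. So it suffices to prove $\mathbb EN_j=\Omega(s)$ for each $j$.

Fix $j$, and condition on the algorithm's coins and on $(\sigma_i,\pi_i)_{i<j}$. These determine the *reference run*, which is the run on the instance with $I_j,\dots,I_m$ deleted. Call a query of this run *relevant* if its point $x$ lies in $X$ and $\omega(x)$ agrees with $\sigma$ before position $j$. By (8), all other queries receive the same answer on the real instance.

A relevant query $(x,i)$ can receive a different answer only if $\pi_{j'}=i$ and $x$ violates $I_{j'}$ for some $j'\ge j$. By (8), this has conditional probability at most
$$\sum_{j'\ge j}\frac{2^{-(j'-j)}}s\le\frac2s.$$
Put $q=\lfloor s/32\rfloor\ge s/64$. Except with conditional probability $1/16$, the real run agrees with the reference run through its $q$th relevant query. If there are fewer than $q$ relevant queries, the same bound applies to agreement of the entire runs.

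Let $p$ be the probability that the reference run has at least $q$ relevant queries. Any output of the reference run is independent of $\sigma_j$. So when it has fewer relevant queries, the real run is correct with conditional probability at most $1/2+1/16$. Thus $2/3\le p+9/16$, which gives $p>1/10$.

When the reference run has at least $q$ relevant queries, each of the first $q$ satisfies $\omega_j(x)\ne\sigma_j$ with conditional probability $1/2$. Each is therefore made in the real run and counted by $N_j$ with conditional probability at least $1/2-1/16$. Hence $\mathbb EN_j\ge\frac7{16}pq=\Omega(s)$. □

### G.2 Packing Digits into Coordinates

*Proof of Proposition 4.2.* Let $m=\lceil d/2\rceil$. Use the $2m-1\le d$ coordinates $t_1,\dots,t_{m-1},x_1,\dots,x_m$, and let $t_0$ denote the constant $1$. Define $X$ by $Mt_a=t_{a-1}$ for $1\le a<m$ and $0\le x_j\le1$ for $j\in[m]$. On $X$ we have $t_a=M^{-a}$.

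Let $G$ be the set of numbers $\gamma=\sum_{a=1}^m\gamma_aM^{-a}$ with digits $\gamma_a\in\{0,\dots,M-1\}$. On $X$, the comparison $x_j\le\gamma$ is equivalent to
$$Mx_j\le\sum_{a=1}^m\gamma_at_{a-1}.$$
This inequality and its reverse belong to $\mathcal H$.

Draw $\sigma$ uniformly from $G^m$, which has $2^\ell$ elements for $\ell=m^2L$. Every server holds the single point of $X$ with $x=\sigma$. On any other query in $X$, the oracle finds the least $j$ with $x_j\ne\sigma_j$.

- If the queried $x_j$ is below $\sigma_j$, it returns the lower bound on coordinate $j$ given by the least element of $G$ strictly above $x_j$.
- Otherwise it returns the upper bound given by the largest element of $G$ strictly below $x_j$.

These answers are valid. Each is determined by the query, the index $j$ and the direction.

Fix the algorithm's coins. We encode a run over the alphabet $\{+,<,>,\checkmark\}$. Let $j^*$ be the largest index reported so far, initially $1$. For each query in $X$, write one $+$ for every unit by which $j^*$ increases. Then write the direction, or $\checkmark$ if the query was accepted.

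This word determines the run. Indeed, the earlier answers determine $\sigma_1,\dots,\sigma_{j^*-1}$. If a rejection does not increase $j^*$, its index is the first position where the query disagrees with these values, or $j^*$ if there is no such position.

A run with at most $q$ queries has a word of length less than $q+m$. So at most $4^{q+m}$ secrets are output correctly within $q$ queries.

If $\ell\ge25$, take $q=\lfloor\ell/4\rfloor$. Since $m\le\sqrt\ell$,
$$4^{q+m}\le2^{\ell/2+2\sqrt\ell}\le2^\ell/4.$$
The algorithm therefore makes more than $q$ queries with probability at least $2/3-1/4$. If $\ell<25$, note that a run without queries is correct with probability at most $1/2$. So some query is made with probability at least $1/6$. In both cases, the expected number of queries is $\Omega(\ell)=\Omega(d^2L)$. □

## H LIMITATIONS AND FUTURE DIRECTIONS

**The precision term.** We determine the coefficient of $s$, but not that of $L$. For $L\ge\log d$, Theorems 1.1 and 1.2 differ by a factor $O(\min\{s,d\})$ in the precision term. It remains open whether $O(sd+d^2(L+\log d))$ queries always suffice.

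**Local computation.** Like the exact algorithm of Anonymous (2026), ours computes exact centroids and enumerates an exponentially large public set. We make no claim about running time. A polynomial-time version would need, in particular, an efficient substitute for Lemma 3.1.

**Randomization.** Server selection and isolation both use randomness. Our arguments do not determine the deterministic query complexity.
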